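# A Square-Root Law for Key Agreement Over a State-Dependent Broadcast Channel With Backward Public Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahrami, Bereyhi, Salehkalaibar and Aref gave a scheme in which a transmitter with non-causal state information shares private keys with two receivers, using one round of public feedback. We ask how many receivers can be served by $n$ channel uses when their secrecy conditions are imposed on every pair of receivers. If the channel outputs are conditionally independent, their rate for unquantized outputs extends without loss to $o(\sqrt n)$ receivers. We then show that this order cannot be improved, using a finite-field fading channel whose eavesdropper observes only the state. With $m_n$ receivers, the symmetric private key capacity of this channel is an explicit constant $C>0$ if $m_n=o(\sqrt n)$, and zero otherwise. The converse allows any input coding and any amount of public discussion among the receivers, provided that the transmitter is publicly silent. If the transmitter may send acknowledgments, the rate $C$ is achievable for $o(n/\ln n)$ receivers. If the fading is removed, exponentially many receivers can obtain keys of positive rate in one round.

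## I. Introduction

Maurer [1] and Ahlswede and Csiszár [2] showed how public discussion turns correlated observations into a secret key. Bahrami *et al.* [3] studied this problem for a state-dependent broadcast channel with two legitimate receivers and an eavesdropper. In their feedback scheme, each receiver publishes a Slepian–Wolf bin index [4] and keeps a sub-bin index as its key. Their motivating network has a trusted center and a number of cluster nodes, which raises the question of how many nodes one broadcast can serve.

For conditionally independent outputs, a first-order analysis finds no limit, because each bin index reveals only $o(n)$ nats about the channel input. However, a fixed-length index exceeds the conditional entropy by a term of order $\sqrt n$. For two terminals, Hayashi, Tyagi and Watanabe [5] used interaction to avoid this excess and obtained the second-order key length of degraded sources; see also [6]. With many receivers, these small excesses may add up to the whole entropy of the input.

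Repeated leakage has also been studied for fuzzy extractors and physical identifiers. Boyen [7] introduced reusability, Canetti *et al.* [8] gave a computationally secure construction, and Delvaux *et al.* [9] refuted the reusability of a particular scheme. Kusters *et al.* [10] showed that, for symmetric sources, linear schemes can be reused without revealing any single key. Rate regions for a fixed number of enrollments appear in [11] and [12]. To our knowledge, no earlier converse determines how fast the number of users may grow with the blocklength.

Such a converse meets two difficulties. A general protocol need not convey a receiver's observation, so Slepian–Wolf lower bounds do not apply. Also, leakage need not accumulate, since the receivers may all leak the same information. We consider two models:

- *Conditionally independent outputs:* we derive a finite-blocklength inner bound that loses no rate for $o(\sqrt n)$ receivers.
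- *Fading and interference known to the eavesdropper:* we prove that no protocol with a publicly silent transmitter achieves a positive rate beyond that order.

The outer bound for the second model is the main contribution. The inner bounds use standard binning, the incremental hashing of [5], and a common linear code as in [7], [10] and [13].

Section II defines the models, Section III states the results, and Section IV contains the proofs.

## II. Problem Definition

All alphabets are finite and logarithms are natural. We write $[m]=\{1,\dots,m\}$ and $[x]^+=\max\{x,0\}$, and $h$ is the binary entropy function.

### A. The Model With Conditionally Independent Outputs

There are $m\ge2$ receivers and an eavesdropper. The state is i.i.d., and the channel is memoryless with law

$$p(y_1,\dots,y_m,z|x,s)=p(z|x,s)\prod_{j=1}^m p(y_j|x,s).$$

The transmitter observes $S^n$ and sends a random function $X^n$ of it. Receiver $j$ holds $Y_j^n$ and independent private randomness $\omega_j$.

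A public discussion with transcript $\Psi$ follows the transmission. Each message is a function of the speaker's data and the earlier messages. A protocol is *backward* if only the receivers speak, in any finite number of rounds. It is *one-round* if, as in [3], the receivers speak once and simultaneously.

Finally, receiver $j$ computes a key $K_j$ from $(Y_j^n,\omega_j,\Psi)$. The transmitter computes an estimate $\hat K_j$ from its own data and $\Psi$.

**Definition 1.** An $(n,R,\epsilon,\delta)$ protocol has keys in a set of size $M=\lceil e^{nR}\rceil$ and satisfies, for all $i\ne j$,

$$\Pr\{K_j\ne\hat K_j\}\le\epsilon,\tag{1}$$

$$I(K_j;Y_i^n,\Psi)\le n\delta,\tag{2}$$

$$I(K_i,K_j;Z^n,\Psi)\le n\delta,\tag{3}$$

$$H(K_j)\ge n(R-\delta).\tag{4}$$

These are the conditions of [3, Definition 3] at equal rates, imposed on every pair of receivers. We do not require all $m$ keys to be mutually independent and jointly secret. That requirement would limit the sum rate to $\max H(X,S|Z)$ for elementary reasons.

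### B. The Model With Fading and Interference

Fix a finite field $\mathbb F_q$ and a non-uniform distribution $\nu$ on it with full support. The *fading channel* is

$$Y_j=A_jX+B_j+N_j,\qquad Z=S=(A_j,B_j)_{j\in[m]}.\tag{5}$$

The $A_j$ and $B_j$ are uniform on $\mathbb F_q$, the $N_j$ have law $\nu$, and all are independent. The eavesdropper knows the state but does not hear the transmitted signal. Define

$$C=\tfrac12 I(X;Y_1,Y_2|S)>0,$$

where $X$ is uniform and independent of $S$. For example, $q=2$ and $\nu(1)=0.11$ give $C\approx0.21$ bits. We also put

$$\theta=q\min_z\nu(z),\qquad \kappa=\frac{\max_z\nu(z)}{\min_z\nu(z)}.$$

**Definition 2.** Let $(m_n)$ be a sequence of integers $m_n\ge2$. A rate $R$ is achievable if, for all large $n$, there are $(n,R_n,\epsilon_n,\delta_n)$ protocols for $m_n$ receivers with $R_n\to R$ and $\epsilon_n,\delta_n\to0$. The *symmetric private key capacity* is the supremum of the achievable rates.

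## III. Main Results

### A. The Model With Conditionally Independent Outputs

For an input distribution $p(x|s)$, let

$$R^*=\min_{i\ne j}\min\Big\{I(X,S;Y_j|Y_i),\ I(X,S;Y_j|Z),\ \tfrac12I(X,S;Y_i,Y_j|Z)\Big\}.$$

**Theorem 1 (Inner Bound).** Suppose that the outputs are conditionally independent and that each receiver's alphabet has at most $d$ letters. There is a constant $c$, depending only on $d$, for which the following hold.

(a) If $0<\epsilon\le1/2$ and $0\le R\le R^*-cm\sqrt{\ln(1/\epsilon)/n}$, there is a one-round $(n,R,\epsilon,cm/\sqrt n)$ protocol.

(b) If $n\ge2$ and $0\le R\le R^*-c\sqrt{(\ln n)/n}$, there is an $(n,R,2/n,\delta)$ protocol with

$$\delta=c\Big(\frac1{\sqrt n}+\frac{m\ln n}{n}\Big),$$

in which the transmitter speaks only to tell each receiver when to stop.

*Proof:* See Section IV.A.

*Remark 1:* For $m=2$, $R^*$ is the symmetric rate of [3, Theorem 3] with $V_j=Y_j$. On the fading channel with uniform input, $R^*=C$ for every $m$. Indeed,

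$$I(X,S;Y_j|Y_i)=\ln q-H(\nu)\ge I(X;Y_j|S)\ge C.$$

### B. The Model With Fading and Interference

Let $\varphi(x)=h(x)+x\ln(q-1)$ for $0\le x\le1-1/q$, and $\varphi(x)=\ln q$ for larger $x$. This function is continuous, concave and nondecreasing, and $\varphi(0)=0$.

**Theorem 2 (Outer Bound).** Consider an $(n,R,\epsilon,\delta)$ protocol on the fading channel, with $0<\epsilon<1$.

(a) Whether or not the transmitter speaks, $(1-\epsilon)R\le C+2\delta+1/n$.

(b) If the protocol is backward, then for every integer $L$ with $\sqrt{2\kappa n/\ln(1/\epsilon)}\le L\le n$,

$$(1-\epsilon)R\le2\delta+\frac1n+\varphi\left(\sqrt{\Big(\frac{5L}{\theta m}+\frac Ln+2\epsilon^{1/8}\Big)\ln q}\right).\tag{6}$$

*Proof:* See Section IV.B.

**Theorem 3 (Square-Root Law).** On the fading channel with $m_n$ receivers, the following hold.

(a) The symmetric private key capacity is the same for one-round and for backward protocols. It equals $C$ if $m_n=o(\sqrt n)$, and $0$ otherwise.

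(b) Let $m_n\to\infty$, and prescribe positive error bounds $\epsilon_n\to0$. Backward protocols achieve a positive rate with these bounds if and only if $m_n^2\ln(1/\epsilon_n)=O(n)$.

(c) If the transmitter may send acknowledgments, the capacity equals $C$ whenever $m_n=o(n/\ln n)$.

*Proof:* See Section IV.C.

The next result shows that the accumulation of leakage does require proof.

**Theorem 4 (Inner Bound Without Fading).** Replace every $A_j$ in (5) by $1$. Let $0<R<\frac12(\ln q-H(\nu))$ and $k=\lfloor nR/\ln q\rfloor$. Then $R$ is achievable by one-round protocols, with $\delta_n=0$, for any $m_n\le q^k$.

*Proof:* See Section IV.D.

*Remark 2:* The proof of (6) does not use (2), and it uses (3) only for one key at a time. Thus the collapse persists when the only secrecy requirement is that each key be hidden from the eavesdropper.

*Remark 3:* Together, Theorems 1 and 3 show that $o(\sqrt n)$ is the best guarantee valid for all channels of Section II.A with bounded receiver alphabets. We do not determine the threshold for every such channel.

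## IV. Proofs

In this section $X,S,Y_j,Z,A_j,B_j,N_j$ denote sequences of length $n$, and $t$ is the time index.

### A. Proof of Theorem 1

Implied constants depend only on $d$.

*Encoding:* The transmitter draws $X$ memorylessly from $p(x|s)$. Put $\Theta=(X,S)$, $\iota_j=-\ln p(Y_j|\Theta)$ and $H_j=\mathbb E\iota_j$.

Each of the $n$ i.i.d. summands $\iota$ of $\iota_j$ is nonnegative and satisfies $\mathbb Ee^{\iota/2}\le\sqrt d$. Hence $\mathbb E|\iota_j-H_j|=O(\sqrt n)$. The same bound holds for the self-information of one or two outputs given another output.

In part (a) we may assume $\ln(2/\epsilon)\le n$, since otherwise the hypothesis is empty for large $c$. By Bernstein's inequality, for a sufficiently large $c_1=c_1(d)\ge1$,

$$\Pr\{\iota_j>H_j+\tau\}\le\epsilon/2,\qquad \tau=c_1\sqrt{n\ln(2/\epsilon)}.\tag{7}$$

*Secret Key Generation:* Receiver $j$ draws and publishes two independent, uniformly random functions $f_j$ and $g_j$ on its set of output sequences. Its key is $K_j=g_j(Y_j)\in[M]$. It also publishes a string $V_j$, specified below, which is a function of $(Y_j,\Theta,f_j)$.

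*Analysis of Secrecy:* Let $w_l$ be a positive distribution on the possible strings $V_l$, and put $\Lambda_l=p(V_l|\Theta,f_l)/w_l(V_l)$. Let $(O,\mathcal J,\mathcal L)$ be either

$$(Z,\{i,j\},[m])\quad\text{or}\quad(Y_i,\{j\},[m]\setminus\{i\}),$$

and write $V=(V_l)_{l\in\mathcal L}$.

**Lemma 1.** We have

$$|\mathcal J|\ln M-H(K_{\mathcal J}|O,V,f,g)\le\ln4+\sum_{\emptyset\ne\mathcal I\subseteq\mathcal J}\big(2+\mathbb E[\sigma_{\mathcal I}]^+\big),\tag{8}$$

where

$$\sigma_{\mathcal I}=|\mathcal I|\ln M+\ln p(Y_{\mathcal I}|O)-\sum_{l\in\mathcal I}\ln w_l(V_l)+\sum_{l\in\mathcal L\setminus\mathcal I}\ln\Lambda_l.$$

*Proof:* Fix $(Y_{\mathcal J},O,V,f)$. A tuple that differs from $Y_{\mathcal J}$ in $r$ components receives the same keys with probability $M^{-r}$. Jensen's inequality over $g$ therefore bounds the left side of (8) by

$$\mathbb E\ln\Big(1+\sum_{\emptyset\ne\mathcal I\subseteq\mathcal J}M^{|\mathcal I|}p(Y_{\mathcal I}|O,V,f)\Big).$$

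The ratios

$$\rho_1=\frac{\prod_{l\in\mathcal L}w_l(V_l)}{p(V|O,f)},\qquad \rho_2=\frac{p(V|Y_{\mathcal I},O,f)}{p(V|Y_{\mathcal I},O,\Theta,f)}$$

have mean at most one, so $\mathbb E[\ln\rho_1]^+\le1$ and $\mathbb E[\ln\rho_2]^+\le1$. Conditional independence gives

$$p(V|Y_{\mathcal I},O,\Theta,f)\le\prod_{l\in\mathcal L\setminus\mathcal I}p(V_l|\Theta,f_l).$$

By Bayes' rule, $M^{|\mathcal I|}p(Y_{\mathcal I}|O,V,f)\le\rho_1\rho_2e^{\sigma_{\mathcal I}}$. Finally, $\ln(1+\sum x_r)\le\ln4+\sum[\ln x_r]^+$ for a sum of at most three terms. ∎

Conditional independence and the definition of $R^*$ also give

$$H(Y_{\mathcal I}|O)-\sum_{l\in\mathcal I}H_l=I(\Theta;Y_{\mathcal I}|O)\ge|\mathcal I|nR^*.\tag{9}$$

*Use of the Public Channel in Part (a):* Let $f_l$ take $M_l=\lceil e^{H_l+2\tau}\rceil$ values, let $V_l=f_l(Y_l)$, and let $w_l$ be uniform. The transmitter looks for a sequence $y$ with $f_l(y)=V_l$ and $p(y|\Theta)\ge e^{-H_l-\tau}$. By (7), it errs with probability at most $\epsilon/2+e^{-\tau}\le\epsilon$.

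Separating $Y_l$ from the other sequences in its bin gives $\Lambda_l=M_le^{-\iota_l}+\xi_l$, where $\xi_l\ge0$ and $\mathbb E\xi_l\le1$. Hence

$$\ln\Lambda_l\le2\tau+1+|\iota_l-H_l|+\xi_l.$$

By (9), $\sigma_{\mathcal I}$ is at most $-n(R^*-R)+O(m\tau)$ plus a nonnegative variable of mean $O(m\sqrt n)$. The deterministic part is nonpositive for large $c$, so the right side of (8) is $O(m\sqrt n)$. When $O=Y_i$, the omitted string $V_i$ is a function of $(Y_i,f_i)$. Conditions (2)–(4) follow.

*Use of the Public Channel in Part (b):* Use (7) with $\epsilon=1/n$, and let $f_l$ output $b=\lceil(H_l+2\tau)/\ln2\rceil$ bits. For large $c_1$ we have $\tau\ge\ln(nb)$.

Receiver $l$ publishes the bits of $f_l(Y_l)$ one at a time. The transmitter stops it at the first $r\ge1$ for which some $y$ matches the first $r$ bits and satisfies $p(y|\Theta)\ge nb2^{-r}$, and it outputs such a $y$. Otherwise the procedure ends at $r=b$.

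A wrong sequence qualifies at some step with probability at most $1/n$. By (7), the true sequence fails to qualify by step $b$ with probability at most $1/n$.

Let $V_l$ be the published prefix, and let $w_l$ assign mass $2^{-r}/b$ to each string of length $r$. Then $-\ln w_l(V_l)\le H_l+O(\tau)$. At the stopping time, $2^rp(Y_l|\Theta)\le2nb$. Summing the contribution of the other sequences over all $b$ possible lengths gives

$$\mathbb E\Lambda_l\le b(2nb+b).$$

Thus $\mathbb E[\ln\Lambda_l]^+=O(\ln n)$. By (9), the right side of (8) is $O(\sqrt n+m\ln n)$ for large $c$.

The stop signals are determined by the lengths of the strings. When $O=Y_i$, adding $V_i$ reveals only its length, which costs $O(\ln n)$. Conditions (2)–(4) follow again. ∎

### B. Proof of Theorem 2

We use three known facts.

- **(F1)** The event that a transcript takes a given value is an intersection of events, each depending on one speaker's data.
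- **(F2)** If $\Psi$ is an interactive transcript between the holders of $O_1$ and $O_2$, then $I(O_1;O_2|\Psi)\le I(O_1;O_2)$ [1], [2].
- **(F3)** A distribution $P$ on $\mathbb F_q^k$ can be coupled with the uniform distribution so that the expected Hamming distance is at most $\sqrt{k(k\ln q-H(P))/2}$. This is Marton's transportation inequality [14].

*Proof of Part (a):* By (F1), $\omega_2$ is independent of $K_1$ given $(Y_2,\Psi)$. Hence (2) gives $I(K_1;K_2)\le n\delta$. With (3) and (4), we obtain

$$H(K_1,K_2|S,\Psi)\ge2n(R-2\delta).$$

Treat receivers 1 and 2 as one party and all other legitimate terminals as the second party. Fano's inequality and (F2), applied conditionally on $S$, give

$$H(K_1,K_2|S,\Psi)\le I(X;Y_1,Y_2|S)+2\ln2+2\epsilon nR.$$

For a fixed state, the entropy of $(Y_{1,t},Y_{2,t})$ is concave in the law of $X_t$ and invariant under its translations. It is therefore maximized by the uniform law. Thus $I(X;Y_1,Y_2|S)\le2nC$, which proves (a).

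*Outline of Part (b):* Let $U_j=A_jX+B_j$ be the noiseless signal at receiver $j$, with coordinatewise operations. We show that each key is nearly determined even after a fraction $1/L$ of $U_j$ is erased. The eavesdropper then samples a candidate input from her posterior. The fading forces $U_j$ to be nearly uniform on the positions where her candidate is wrong. This uniformity lets us add up $L$ small erasures and conclude that those positions hardly affect the key.

By (F1), the conditional law of $K_j$ given the transmitter's data and $\Psi$ depends only on $(U_j,\Psi)$. The maximum a posteriori estimate therefore has the form

$$K_j^*=\chi_j(U_j,\Psi),\qquad\Pr\{K_j^*\ne K_j\}\le\epsilon.\tag{10}$$

We extend $\chi_j$ arbitrarily to all arguments. Write $U=(U_j)_j$, $A=(A_j)_j$, $B=(B_j)_j$, and let $F_j=(Y_i,\omega_i)_{i\ne j}$.

*Dependence Among the Receivers:* The transmitter can correlate the signals by choosing $X$ as a function of the state. The first step bounds this correlation.

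**Lemma 2.** $\sum_jI(U_j;F_j)\le(n\ln q)/\theta$.

*Proof:* For $\Omega\subseteq[m]\times[n]$, let $\Delta(\Omega)=|\Omega|\ln q-H(U_\Omega)$. This function is nonnegative, nondecreasing and supermodular. It is at most $n\ln q$, because

$$H(U)\ge H(U|A,X)=H(B|A,X)\ge(m-1)n\ln q.$$

By supermodularity, for any disjoint sets $\Omega_1,\Omega_2,\dots$,

$$\sum_r\big[\Delta(\Omega\cup\Omega_r)-\Delta(\Omega)\big]\le n\ln q.\tag{11}$$

The law $\nu$ is a mixture in which the uniform distribution has weight $\theta$. Hence the outputs can be generated coordinatewise from $(\Omega,U_\Omega)$, where $\Omega$ contains each index independently with probability $1-\theta$. With $\Omega_j=\{j\}\times[n]$, data processing gives

$$I(U_j;F_j)\le\mathbb E\big[\Delta(\Omega\cup\Omega_j)-\Delta(\Omega\setminus\Omega_j)\big].$$

Add and subtract $\Delta(\Omega)$. The upper increments sum to at most $n\ln q$ by (11). For the lower increments,

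$$\begin{aligned}
\mathbb E\sum_j\big[\Delta(\Omega)-\Delta(\Omega\setminus\Omega_j)\big]
&\overset{(a)}\le\mathbb E\sum_{e\in\Omega}\big[\Delta(\Omega)-\Delta(\Omega\setminus\{e\})\big]\\
&\overset{(b)}=\frac{1-\theta}\theta\,\mathbb E\sum_{e\notin\Omega}\big[\Delta(\Omega\cup\{e\})-\Delta(\Omega)\big]\\
&\overset{(c)}\le\frac{1-\theta}\theta\,n\ln q.
\end{aligned}$$

Here $(a)$ is supermodularity, $(b)$ follows by conditioning on $\Omega\setminus\{e\}$, and $(c)$ is (11). ∎

*Erasing a Small Set:* Let $T\subseteq[n]$ contain each index independently with probability $1/L$, independently of the protocol. Put

$$\eta_j=H(K_j^*|T,U_{j,T^c},\Psi).$$

**Lemma 3.** $\eta_j\le I(U_j;F_j)+\ln2+2\epsilon^{1/8}(n/L)\ln q$.

*Proof:* Using fresh randomness, draw $U_j'$ from the conditional law of $U_j$ given $(T,U_{j,T^c},F_j)$. Then $(T,U_j',F_j)$ has the same law as $(T,U_j,F_j)$. In particular, $T$ is independent of $(U_j',F_j)$.

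The difference $E=U_j-U_j'$ is supported in $T$, and

$$Y_j=U_j'+(E+N_j).$$

The pair $(N_j,\omega_j)$ is independent of $(T,U_j,U_j',F_j)$.

Fix a value of $(U_j',F_j)$, and let $Q$ be the conditional law of $E+N_j$. Let $(\bar T,\bar E)$ be a conditionally independent copy of $(T,E)$. The usual second-moment computation for sparse mixtures [15] gives

$$\sum_{z\in\mathbb F_q^n}\frac{Q(z)^2}{\nu^n(z)}=\mathbb E\prod_{t=1}^n\sum_{z\in\mathbb F_q}\frac{\nu(z-E_t)\,\nu(z-\bar E_t)}{\nu(z)}.$$

Each factor is at most $\kappa$, and it equals $1$ if $E_t=0$ or $\bar E_t=0$. Therefore

$$\sum_z\frac{Q(z)^2}{\nu^n(z)}\le\mathbb E\kappa^{|T\cap\bar T|}=\Big(1+\frac{\kappa-1}{L^2}\Big)^n\le\epsilon^{-1/2}.$$

Thus the law of $(U_j',F_j,Y_j,\omega_j)$ has a density with second moment at most $\epsilon^{-1/2}$ with respect to the law of $(U_j,F_j,Y_j,\omega_j)$.

Because the transmitter is silent, both $\Psi$ and $K_j$ are functions of $(F_j,Y_j,\omega_j)$. The Cauchy–Schwarz inequality and (10) now give

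$$\Pr\{\chi_j(U_j',\Psi)\ne K_j\}\le\sqrt{\epsilon\cdot\epsilon^{-1/2}}=\epsilon^{1/4}.$$

So the event $\mathcal E=\{\chi_j(U_j',\Psi)\ne K_j^*\}$ has probability at most $2\epsilon^{1/4}$.

Given $(T,U_{j,T^c},\Psi,F_j)$, the variable $K_j^*$ is independent of $U_j'$ and takes at most $q^{|T|}$ values. Also $\mathbb E|T|^2\le2(n/L)^2$, since $L\le n$. Fano's argument and the Cauchy–Schwarz inequality yield

$$H(K_j^*|T,U_{j,T^c},\Psi,F_j)\le\ln2+\mathbb E\big[1_{\mathcal E}|T|\big]\ln q\le\ln2+2\epsilon^{1/8}\frac nL\ln q.$$

It remains to remove $F_j$ from the conditioning. By the chain rule and (F2),

$$\begin{aligned}
I(K_j^*;F_j|T,U_{j,T^c},\Psi)&\le I(U_j;F_j|\Psi)\le I(U_j,Y_j,\omega_j;F_j|\Psi)\\
&\le I(U_j,Y_j,\omega_j;F_j)=I(U_j;F_j).\qquad∎
\end{aligned}$$

*The Eavesdropper's Candidate:* Using fresh randomness, draw $\tilde X$ from the conditional law of $X$ given $(S,\Psi)$. Exchanging $X$ and $\tilde X$ preserves the law of $(S,\Psi,X,\tilde X)$; this is the standard Nishimori symmetry of a posterior sample. Define

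$$\tilde U_j=A_j\tilde X+B_j,\qquad D=\{t:X_t\ne\tilde X_t\},\qquad W=(X,\tilde X,\Psi),$$

and let $\ell_j=n\ln q-H(A_j|U_j,W)$.

**Lemma 4.** We have $\sum_j\ell_j\le2n\ln q$. Moreover,

$$H(\tilde U_{j,D}|U_j,W)\ge\mathbb E|D|\ln q-\ell_j,\tag{12}$$

$$H(U_{j,D}|U_{j,D^c},W)\ge\mathbb E|D|\ln q-\ell_j.\tag{13}$$

*Proof:* We have

$$\begin{aligned}
\sum_jH(A_j|U_j,W)&\ge H(A|U,X,\tilde X,\Psi)\\
&\overset{(a)}\ge H(A|U,X)-n\ln q\\
&\overset{(b)}\ge H(S)-H(U,X)-n\ln q\\
&\ge(m-2)n\ln q.
\end{aligned}$$

In $(a)$ we use $H(\tilde X)\le n\ln q$ and the independence of $\Psi$ and $(A,X)$ given $U$. In $(b)$ we use the fact that $(A,U,X)$ determines $S$. The last step uses $H(S)=2mn\ln q$ and $H(U,X)\le(m+1)n\ln q$. This proves the first claim.

Next, $\tilde U_j=U_j+A_j(\tilde X-X)$. Given $(U_j,W)$, the vector $\tilde U_{j,D}$ is thus a bijective function of $A_{j,D}$. The remaining coordinates of $A_j$ have conditional entropy at most $(n-\mathbb E|D|)\ln q$, which gives (12).

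Since $\tilde U_{j,D^c}=U_{j,D^c}$, inequality (12) implies the same lower bound on $H(\tilde U_{j,D}|\tilde U_{j,D^c},W)$. Exchanging $X$ and $\tilde X$ swaps $U_j$ with $\tilde U_j$ and preserves $D$. This gives (13). ∎

*Adding Up the Erasures:* Put $\Gamma_j=(U_{j,D^c},K_j^*,W)$ and

$$\gamma_j=\mathbb E|D|\ln q-H(U_{j,D}|\Gamma_j).$$

**Lemma 5.** $\gamma_j\le L(\ell_j+\eta_j)$.

*Proof:* Fix a partition $T_1,\dots,T_L$ of $[n]$, allowing empty parts, and let $D_r=D\cap T_r$. By (13) and the chain rule,

$$H(U_{j,D_r}|U_{j,D_r^c},W)\ge\mathbb E|D_r|\ln q-\ell_j.$$

Consequently,

$$\begin{aligned}
H(U_{j,D}|\Gamma_j)&\overset{(a)}\ge\sum_rH(U_{j,D_r}|U_{j,D_r^c},K_j^*,W)\\
&\ge\sum_r\big[H(U_{j,D_r}|U_{j,D_r^c},W)-H(K_j^*|U_{j,D_r^c},W)\big]\\
&\overset{(b)}\ge\mathbb E|D|\ln q-L\ell_j-\sum_rH(K_j^*|U_{j,T_r^c},\Psi).
\end{aligned}$$

Here $(a)$ is the chain rule with extra conditioning, and $(b)$ uses $T_r^c\subseteq D_r^c$.

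Now average over partitions in which each index picks its part uniformly and independently. Every $T_r$ then has the law of $T$, so the last sum averages to $L\eta_j$. ∎

*Analysis of the Equivocation:* Condition on a value of $\Gamma_j$, which fixes $D$. The conditional entropy of $U_{j,D}$ falls short of $|D|\ln q$ by $\gamma_j$ on average. Since $\Gamma_j$ is a function of $(U_j,W)$, inequality (12) shows that the average shortfall for $\tilde U_{j,D}$ is at most $\ell_j$.

Apply (F3) to both conditional laws and compose the two couplings. This produces a vector $U_j^\circ$ such that $(U_j^\circ,\Gamma_j)$ has the law of $(U_j,\Gamma_j)$. It agrees with $\tilde U_j$ outside $D$, and by Jensen's inequality its expected Hamming distance from $\tilde U_j$ is at most

$$\sqrt{n\gamma_j/2}+\sqrt{n\ell_j/2}\le\sqrt{n(\gamma_j+\ell_j)}.$$

Both $K_j^*$ and $\Psi$ are components of $\Gamma_j$, so $K_j^*=\chi_j(U_j^\circ,\Psi)$ almost surely. Therefore

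$$\begin{aligned}
H(K_j^*|S,\Psi)&=H(K_j^*|S,\Psi,\tilde X)\le H(K_j^*|\tilde U_j,\Psi)\\
&\le H(U_j^\circ-\tilde U_j)\le n\varphi\Big(\sqrt{(\gamma_j+\ell_j)/n}\Big).
\end{aligned}\tag{14}$$

The last step uses subadditivity of entropy and concavity of $\varphi$.

Lemmas 2–5, together with $L+1\le2L$ and $\theta\le1$, give

$$\frac1{mn}\sum_j(\gamma_j+\ell_j)\le\Big(\frac{5L}{\theta m}+\frac Ln+2\epsilon^{1/8}\Big)\ln q.$$

On the other hand, (3), (4), (10) and Fano's inequality give

$$n(R-2\delta)\le H(K_j|S,\Psi)\le H(K_j^*|S,\Psi)+\ln2+\epsilon nR.$$

Average over $j$, and apply (14) and the concavity of $x\mapsto\varphi(\sqrt x)$. This proves (6). ∎

### C. Proof of Theorem 3

We may take $\epsilon_n>0$. Put $\lambda_n=m_n^2\ln(1/\epsilon_n)/n$.

*Converse:* Theorem 2(a) bounds every achievable rate by $C$.

Suppose that the protocols are backward and that $m_n\to\infty$ and $\lambda_n\to\infty$ along a subsequence. Choose $L=\lceil\sqrt{2\kappa n/\ln(1/\epsilon_n)}\rceil$. Along this subsequence, $L/n\to0$ and

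$$\frac L{m_n}\le\sqrt{\frac{2\kappa}{\lambda_n}}+\frac1{m_n}\to0.$$

By (6), the rate is zero. This proves necessity in (b).

If $m_n\ne o(\sqrt n)$, then $m_n/\sqrt n$ is bounded away from zero along a subsequence. On that subsequence $\lambda_n\to\infty$, however slowly $\epsilon_n$ vanishes. This proves the converse in (a).

*Achievability of $C$:* If $m_n=o(\sqrt n)$, let $\epsilon_n\to0$ slowly enough that $\lambda_n\to0$. Theorem 1(a) and Remark 1 give the rate $C$ in one round. Part (c) follows in the same way from Theorem 1(b).

*Achievability in (b):* Let $\lambda_n\le\lambda$, so that $m_n=o(\sqrt n)$. Split the receivers into $k$ nearly equal groups, and give each group its own $n'=\lfloor n/k\rfloor$ channel uses. Within a group, the rate loss in Theorem 1(a) is at most $(1+o(1))c\sqrt{\lambda/k}$. For a large fixed $k$, each group can therefore use the rate $C/2$ with vanishing $\delta$.

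Keys of different groups come from independent blocks, so their leakages to the eavesdropper add, and (3) holds. The input is independent of the state, so the terms $B_j$ make the outputs $Y_j$ mutually independent. Each key and message depends only on its receiver's data, so $I(K_j;Y_i,\Psi)=I(K_j;\Psi)$, and (2) holds. Hence the rate $C/(2k)$ is achievable. ∎

### D. Proof of Theorem 4

*Codebook Generation:* We have $(1-2k/n)\ln q\ge\ln q-2R>H(\nu)$. By linear source coding [16], there are full-rank $(n-2k)\times n$ matrices $\Phi$ such that $N_j$ can be recovered from $\Phi N_j$ with vanishing error probability. Complete $\Phi$ to an invertible matrix with a $2k\times n$ block $\Phi'$. Choose distinct $\alpha_1,\dots,\alpha_m\in\mathbb F_{q^k}$.

*Secret Key Generation:* The input is uniform and independent of the state. Receiver $j$ publishes $\Phi Y_j$, reads $\Phi'Y_j$ as a pair $(a_j,b_j)\in\mathbb F_{q^k}^2$, and sets $K_j=a_j+\alpha_jb_j$. The transmitter computes $\Phi N_j$ and recovers $N_j$, $Y_j$ and $K_j$.

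*Analysis of Secrecy:* Condition on $(S,\Phi X,N_1,\dots,N_m)$, which determines $(Z,\Psi)$. The vector $\Phi'X$ remains uniform. Since $\alpha_i\ne\alpha_j$, the pair $(K_i,K_j)$ is a bijective function of it. Thus (3) and (4) hold with $\delta=0$ at the rate $(k\ln q)/n$, which tends to $R$.

Finally, the outputs $Y_j$ are independent and uniform, so $\Phi'Y_j$ is independent of $(Y_i,\Psi)$. This gives (2) with $\delta=0$. ∎
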